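\documentclass{siamart250211}
\usepackage{amsfonts,amssymb}
\def\mL{\mathcal{L}}
\def\mQ{\mathcal{Q}}
\def\mR{\mathcal{R}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\md{\mathrm{d}}
\def\CC{\mathbb{C}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\artanh}{artanh}

\title{The asymptotic size of a matrix that reproduces the pseudospectra of an operator in a window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a matrix must be if its pseudospectra are to agree, at all levels, with those of a given operator in a window of the complex plane. For the first derivative operator on an interval of length $\ell$ and the window $t\Omega$, where $\Omega$ is a Jordan domain in the left half-plane and $t\to\infty$, the threshold is $2\ell/\pi$ times the logarithmic capacity of the window. If the order is smaller by a fixed factor, every square or rectangular discretization misses the resolvent norm by an exponentially large factor somewhere in the window. If it is larger by a fixed factor, some matrix has exponentially small relative error. More generally, we treat families of meromorphic resolvents that are bounded below in norm and have a locally uniform exponential growth rate once their poles are cleared. The threshold for subexponential accuracy on compact subsets of the window is then the number of poles plus a boundary term. We also find the threshold for stable discretizations of the derivative in symmetric convex windows, and match it with explicit triangular matrices. For a disk it is four points per wavelength.
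\end{abstract}

\section{Introduction}\label{sec:intro}
In the abstract of their 2017 paper \cite{pal}, Pal and Yakubovich announced,

\bigskip

\textit{We prove that for any operator $T$, there is a sequence $\{T_n\}$ of finite matrices such that $\Psi_{T_n}(z)$ tends to $\Psi_T(z)$ uniformly on $\CC$.}

\bigskip

Here $T$ is a bounded Hilbert space operator and $\Psi_T$ is the reciprocal of its resolvent norm. In principle, then, matrices suffice for computing pseudospectra. The experiments of Deng, Liu, and Xu \cite[\S 5.2]{dlx} show how little a matrix of a given size may deliver. The pseudospectra of $\md/\md\xi$ on an interval are half-planes, but the matrix discretization they test draws them correctly only in a roughly triangular region. Their remedy is to work with the operator itself. We ask whether the fault lies with that matrix or with all matrices of its order. What is the largest window that any $n\times n$ matrix can get right?

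To make the question precise, let $s_{\mL}(z)=\|(z-\mL)^{-1}\|^{-1}$ for a closed operator $\mL$ on a Hilbert space, with $s_{\mL}=0$ on the spectrum. The $\varepsilon$-pseudospectrum is $\{s_{\mL}<\varepsilon\}$. A \emph{discretization of order $n$} is a pair $D=(A,B)$ of matrices with $n$ columns and any common number of rows, with $B^*B=I$. We put
\begin{align*}
s_D(z)=s_{\min}(zB-A).
\end{align*}
This covers square matrices ($B=I$), weighted inner products (after a similarity), and the restriction of $z-\mL$ to any $n$-dimensional trial space. Both $s_{\mL}$ and $s_D$ are $1$-Lipschitz. The error in a window $E$ is
\begin{align*}
\err(D,\mL;E)=\inf\{\tau\ge0 \mid e^{-\tau}s_{\mL}\le s_D\le e^{\tau}s_{\mL}\text{ on }E\}.
\end{align*}
An error $\tau$ means that every computed contour in $E$ carries the correct label $\varepsilon$ up to a factor $e^{\tau}$. Nothing else is required to relate $D$ to $\mL$.

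Much is known about particular discretizations. Convergence is studied in \cite{bog} and \cite[\S 43]{tre}, rectangular truncations in \cite{col,han}, and recent quantitative bounds can be found in \cite{bof,cha}. For eigenvalues there are rules such as $\pi$ points per wavelength for polynomial methods \cite{wei}. The theorem of \cite{pal} allows arbitrary matrices but gives no information on their order. We know of no earlier sharp bound that holds for all discretizations. Closest in method is the theory of rational approximation with varying weights, due to Borwein, Rakhmanov, and Saff \cite{bor} and Pritsker and Varga \cite{pri}. There the required degrees are the positive and negative masses of a signed measure, and we borrow this idea. A resolvent norm, however, is not the modulus of a scalar function, and the resolvent identity ties together its values at different points.

This paper answers the question asymptotically, as a parameter $t$ tends to infinity. (1) For families satisfying the growth hypothesis (H) of \cref{sec:lower}, we identify a number $N$ such that order $at$ with $a<N$ forces an error of at least $ct$ (\cref{thm:lower}). For $a>N$ the error on compact subsets can be made $\frac12\log t+O(1)$, and exponentially small if the resolvent is exponentially large and exponentially close, in relative terms, to rank one (\cref{thm:upper}). (2) For the first derivative on $[0,\ell]$ and the dilates $t\Omega$ of a Jordan domain in the left half-plane,
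\begin{align*}
N=\frac{2\ell}{\pi}\capa(\overline\Omega),
\end{align*}
and exponential accuracy holds in the closed window, even where it meets the imaginary axis (\cref{thm:cap}). (3) For stable discretizations of this operator the same formula holds in convex windows symmetric about the imaginary axis. Above the threshold an explicit matrix has error $O(t^{-1/2})$ (\cref{thm:stable}).

Throughout, Jordan domains in $\CC$ are bounded, $\capa$ is logarithmic capacity, and $p_\mu(z)=\int\log|z-\zeta|\,\md\mu(\zeta)$. We use the standard facts about subharmonic functions in \cite{hay,ran}. The positive constants $c$ and $C$ do not depend on $t$, on the discretization, or on the point of the window under consideration. Arithmetic is exact.

\Cref{sec:lower} defines $N$ and proves the lower bound, and \cref{sec:upper} constructs the matrices. We treat the first derivative in \cref{sec:first}, evaluate the thresholds for some disks in \cref{sec:examples}, and conclude in \cref{sec:closing}.

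\section{A lower bound for every discretization}\label{sec:lower}
Let $\Omega$ be a Jordan domain and let $\mL_t$, $t\ge1$, be closed operators on Hilbert spaces. Write $\mR_t$ for their resolvents and $s_t=s_{\mL_t}$. We assume the following.

\medskip
\noindent\textbf{(H)} $\mR_t$ is meromorphic in $\Omega$ with finitely many poles, and $s_t\le C$ there. If $q_t$ is the monic polynomial whose zeros are these poles, repeated according to their orders, then
\begin{align*}
t^{-1}\deg q_t\to m<\infty,\qquad t^{-1}\log\|q_t\mR_t\|\to\phi\quad\text{locally uniformly in }\Omega.
\end{align*}

The real-valued function $\phi$ is then continuous and subharmonic.

\subsection{The threshold}
A \emph{test function} for a domain $G\subset\CC$ is a bounded real $\psi\in C^\infty(\CC)$ such that $\Delta\psi$ has compact support in $G$. Put $[v,\psi]=\frac1{2\pi}\int v\,\Delta\psi$. By Liouville's theorem, $[1,\psi]=0$ and $[\log|\cdot-\zeta|,\psi]=\psi(\zeta)-\psi(\infty)$. Suppose that $v\not\equiv-\infty$ is subharmonic in $\CC$ and $v\le k\log^+|z|+O(1)$. Its Riesz measure $\nu$ has mass at most $k$, and $v$ differs by a constant from $\int(\log|z-\zeta|-\log^+|\zeta|)\,\md\nu(\zeta)$. Hence
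\begin{align}
[v,\psi]=\int(\psi-\psi(\infty))\,\md\nu. \label{riesz}
\end{align}
We define
\begin{align}
N=\sup\{[\phi,\psi]+m\psi(\infty) \mid \psi\text{ a test function for }\Omega,\ 0\le\psi\le1\}. \label{N}
\end{align}
The next two lemmas turn this into a formula.

\begin{lemma}\label{lem:dense}
Let $G\subset\CC$ be a domain bounded by a Jordan curve of the Riemann sphere. Every continuous $\chi:\overline G\to[0,1]$ is a uniform limit of test functions for $G$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
We may assume that $\chi$ is smooth on the sphere. Walsh's theorem \cite{wal} says that harmonic polynomials are dense in the continuous functions on a Jordan curve. After a M\"obius map, it gives $H$, harmonic near the complement $E$ of $G$ in the sphere, with $|H-\chi|<\epsilon$ on $\partial G$. Then $-\epsilon<H<1+\epsilon$ on $E$. Patch $H$ to $\chi$ with a cutoff that equals $1$ near $E$ and is supported close to $E$. The result is a test function $\psi$ with $|\psi-\chi|<\epsilon$ on $\overline G$. Take $(\psi+\epsilon)/(1+2\epsilon)$.
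\end{proof}

\begin{lemma}\label{lem:mu}
$N$ is finite if and only if $\phi=p_\mu+\mathrm{const}$ in $\Omega$ for a finite signed measure $\mu=\mu_+-\mu_-$ on $\overline\Omega$ of total mass $m$. In that case $\mu_-$ is carried by $\partial\Omega$, and
\begin{align*}
N=\mu_+(\overline\Omega)=m+\mu_-(\partial\Omega).
\end{align*}
\end{lemma}
\begin{proof}
Let $\Lambda(\psi)=[\phi,\psi]+m\psi(\infty)$. If $\mu$ exists, then $\Lambda(\psi)=\int\psi\,\md\mu$, so $N=\mu_+(\overline\Omega)$ by \cref{lem:dense}. Also $\mu\ge0$ in $\Omega$, since $\phi$ is subharmonic. Conversely, let $N<\infty$. As $\Lambda(1)=m$, the maximum principle gives $|\Lambda(\psi)|\le(2N-m)\max_{\overline\Omega}|\psi|$. Thus $\Lambda$ is represented by a measure $\mu$ on $\overline\Omega$ of mass $m$. Taking for $\psi$ the potential of a function $\beta\in C_c^\infty(\Omega)$ of mean zero, we find $\int\phi\beta=\int p_\mu\beta$. So $\phi-p_\mu$ is constant almost everywhere. Then both functions are subharmonic in $\Omega$, and the identity holds everywhere.
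\end{proof}

In practice one extends $\phi$ to a continuous function on $\CC$ that is harmonic off $\overline\Omega$ and equals $m\log|z|+O(1)$ at infinity. If its Laplacian is a finite measure, that measure is $2\pi\mu$.

\subsection{The lower bound}
The logarithm of a smallest singular value is a difference of two subharmonic functions whose masses are bounded by the order. This is the only property of $D$ that we need.

\begin{theorem}\label{thm:lower}
Assume \textup{(H)} and let $a<N$. For all large $t$, every discretization $D$ of order $n\le at$ satisfies $\err(D,\mL_t;\Omega)\ge ct$.
\end{theorem}
\begin{proof}
Let $P_k(z)$ be the $k$th exterior power of $zB-A$. It is a matrix polynomial of degree $k$, and its norm is the product of the $k$ largest singular values. Hence $s_D=\|P_n\|/\|P_{n-1}\|$. We may assume that the error $\tau$ is finite. Then $P_n=O(|q_t|)$ near each pole, so $q_t$ divides $P_n$. With $d=\deg q_t$, apply \cref{riesz} to both terms of
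\begin{align*}
\log(|q_t|/s_D)=\log\|P_{n-1}\|-\log\|P_n/q_t\|.
\end{align*}
For a test function with $0\le\psi\le1$ this gives
\begin{align}
[\log(|q_t|/s_D),\psi]\le(n-1)(1-\psi(\infty))+(n-d)\psi(\infty)\le n-d\psi(\infty). \label{count}
\end{align}
In $\Omega$, the function $\log(|q_t|/s_D)$ differs from $\log\|q_t\mR_t\|$ by at most $\tau$. Therefore
\begin{align*}
n\ge t\big([\phi,\psi]+m\psi(\infty)+o(1)\big)-\tau\|\Delta\psi\|_{L^1}/2\pi .
\end{align*}
It remains to fix $\psi$ with $[\phi,\psi]+m\psi(\infty)>a$.
\end{proof}

With $q_t$ replaced by $1$, \cref{count} holds for every $D$ and for test functions of any domain.

\section{Matrices of nearly minimal order}\label{sec:upper}
It is enough to construct finite-dimensional solutions of the resolvent identity.

\begin{lemma}\label{lem:pseudo}
Let $E\subset\CC$ be bounded, and let $S(w)$, $w\in E$, be $n\times n$ matrices with $S(z)-S(w)=(w-z)S(z)S(w)$. Then $S$ is a uniform limit on $E$ of resolvents of $n\times n$ matrices.
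\end{lemma}
\begin{proof}
Fix $w_0\in E$ and put $S_0=S(w_0)$. The identity gives $S(w)=S_0(I+(w-w_0)S_0)^{-1}$. Let $\Pi$ be the spectral projection of $S_0$ at $0$. The resolvent of $w_0-(S_0+\epsilon\Pi)^{-1}$ is given by the same formula with $S_0+\epsilon\Pi$ in place of $S_0$. It equals $S(w)$ on $\ker\Pi$. On the range of $\Pi$, where $S_0$ is nilpotent, it tends to $S(w)$ uniformly as $\epsilon\to0$.
\end{proof}

As in the functional models of operator theory \cite{nag}, our solutions come from difference quotients. Put
\begin{align*}
(T_wf)(z)=\frac{f(z)-f(w)}{z-w},\qquad e_w(f)=f(w).
\end{align*}
Then $T_z-T_w=(z-w)T_zT_w$ and $e_z-e_w=(z-w)e_zT_w$. If $\mX$ is a Hilbert space of functions invariant under the $T_w$, the operators $S(w)(f,\alpha)=(-T_wf,f(w))$ on $\mX\oplus\CC$ therefore satisfy the resolvent identity, and
\begin{align}
\|e_w\|\le\|S(w)\|\le\|e_w\|+\|T_w\|. \label{Snorm}
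\end{align}
The next lemma supplies the space. We choose its inner product afterwards.

\begin{lemma}\label{lem:approx}
Assume \textup{(H)}, let $a>N$, and let $K_1\subset\Omega$ be compact. For large $t$ there is a space $\mX$ of rational functions with $\dim\mX\le at-1$ and the following properties. For $f\in\mX$, the product $q_tf$ is holomorphic in $\Omega$, and $T_wf\in\mX$ whenever $w\in\Omega$ and $q_t(w)\ne0$. If $F_0:\Omega\to\CC^p$ is meromorphic and $s_t\|F_0\|\le2$, there is $F\in\mX^p$ with
\begin{align*}
s_t\|F-F_0\|\le e^{-ct}\quad\text{on }K_1.
\end{align*}
The estimate is uniform in $p$ and $F_0$.
\end{lemma}
\begin{proof}
Fix $0<\eta<a-N$ and take $\mu$ from \cref{lem:mu}. Approximating $\mu_-$ weakly by atoms of mass $1/t$, we obtain suitably scaled polynomials $d_t$ with zeros on $\partial\Omega$ such that $\deg(q_td_t)=(N+o(1))t$ and
\begin{align}
\|d_tq_t\mR_t\|=\exp(tp_{\mu_+}+o(t))\quad\text{locally uniformly in }\Omega. \label{weight}
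\end{align}
Let $\mX=\{P/(q_td_t) \mid \deg P\le\lceil(N+\eta)t\rceil\}$. Only the approximation property needs proof.

Choose a closed Jordan region $K_2\subset\Omega$ with $K_1$ in its interior. Let $g$ be the Green function of its exterior with pole at infinity, extended by zero. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $K_2$, so that $g\ge g_0>0$ on the support of $\bar\partial\chi$. The weight $\varphi=t(p_{\mu_+}+\eta g)$ is subharmonic in $\CC$. For any such weight, H\"ormander's theorem \cite[Theorem 4.4.2]{hor}, applied to each component, solves $\bar\partial u=h$ with
\begin{align*}
\int\|u\|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int\|h\|^2e^{-2\varphi}.
\end{align*}
Take $h=d_tq_tF_0\,\bar\partial\chi$. By \cref{weight}, the right-hand side is at most $e^{-2\eta g_0t+o(t)}$. Since $q_tF_0$ is holomorphic, $P=\chi d_tq_tF_0-u$ is entire. Convergence of the left-hand side makes it a polynomial of degree less than $(N+\eta)t+1$.

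Inside $K_2$, the function $u$ is holomorphic, $g=0$, and $p_{\mu_+}$ is continuous. The mean value inequality on small disks gives $\|u\|\le\exp(tp_{\mu_+}-\eta g_0t/2)$ on $K_1$. For $F=P/(q_td_t)$ we have $s_t\|F-F_0\|=\|u\|/\|d_tq_t\mR_t\|$ on $K_1$, and \cref{weight} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \textup{(H)}, let $a>N$, and let $K\subset\Omega$ be compact.

\textup{(1)} For large $t$ there is a square matrix $A$ of order at most $at$ with $\err(A,\mL_t;K)\le\frac12\log t+C$.

\textup{(2)} Suppose also that, for some $c_0>0$ and all large $t$, we have $s_t\le e^{-c_0t}$ in $\Omega$, and that away from the poles $\mR_t(z)$ is within $e^{-c_0t}\|\mR_t(z)\|$ of an operator of rank one. Then $A$ can be chosen with $\err(A,\mL_t;K)\le e^{-ct}$.
\end{theorem}
\begin{proof}
Enlarge $K$ to a closed Jordan region. By continuity it suffices to consider points $w\in K$ that are not poles. Let $K_1\subset\Omega$ be the closed $\delta_0$-neighborhood of $K$, take $\mX$ from \cref{lem:approx}, and give it the norm $|f|_\infty=\sup_{K_1}s_t|f|$. Approximating the matrix elements of $\mR_t$ by that lemma shows that
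\begin{align}
\tfrac12\le s_t(w)\|e_w\|_\infty\le1. \label{eval}
\end{align}
For $|f|_\infty\le1$ and $z\in K_1$ we also have
\begin{align}
s_t(w)s_t(z)|T_wf(z)|\le\frac{s_t(z)+s_t(w)}{|z-w|}. \label{quot}
\end{align}

(1) Let $\delta=\min(s_t(w)/2,\delta_0)$. For $|z-w|\ge\delta$, the right-hand side of \cref{quot} is at most $1+2s_t(w)/\delta\le C$. In the disk $|z-w|\le\delta$ there is no pole and $s_t$ varies by a factor of at most $3$, so the maximum principle extends the bound. Hence $s_t(w)\|T_w\|_\infty\le C$. By John's theorem \cite{joh}, every $k$-dimensional norm is within a factor $\sqrt k$ of a Hilbert norm. So there is a Hilbert norm with $|f|_\infty\le|f|_2\le\sqrt{at}\,|f|_\infty$. In this norm \cref{Snorm,eval} give $ct^{-1/2}\le s_t(w)\|S(w)\|\le Ct^{1/2}$. Apply \cref{lem:pseudo}.

(2) Now fix $\delta\le\delta_0$ such that $\phi$ oscillates by at most $c_0/4$ in each disk $|z-w|\le\delta$. Outside this disk \cref{quot} is at most $2e^{-c_0t}/\delta$. Inside it we apply the maximum principle to $q_tT_wf$ and use $|q_t|/s_t=e^{t\phi+o(t)}$. This yields
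\begin{align}
s_t(w)\|T_w\|_\infty\le e^{-c_0t/2}. \label{Tsmall}
\end{align}

Take an $e^{-c_0t/2}$-net of $K$ with $O(e^{c_0t})$ points. At each point choose unit vectors $u,v$ with $|\langle q_t\mR_tu,v\rangle|\ge(1-e^{-t})\|q_t\mR_t\|$. Let $\Pi$ project orthogonally onto the span of all these vectors, and regard $F_0=\Pi\mR_t\Pi$ as a vector with the Frobenius norm. All its singular values but the first are at most $e^{-c_0t}/s_t$, so $s_t\|F_0\|\le1+O(e^{-c_0t})$ in $\Omega$. By Cauchy's estimate on disks of radius $1/t$, the relative change of $q_t\mR_t$ between $w$ and the nearest net point is at most $e^{-c_0t/2+o(t)}$. Thus $s_t\|F_0\|=1+O(e^{-ct})$ on $K$. The same holds for the approximant $F\in\mX^p$ of \cref{lem:approx}, and $s_t\|F\|\le3$ on $K_1$.

We define a new Hilbert norm on $\mX$ through its dual:
\begin{align*}
\|\lambda\|^2=\|\lambda(F)\|^2+e^{-c_0t/2}\|\lambda\|_2^2,\qquad\lambda\in\mX^*,
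\end{align*}
where $\lambda$ acts on $F$ componentwise. By \cref{eval}, $s_t(w)\|e_w\|=1+O(e^{-ct})$. For unit $v\in\CC^p$ we have $|\langle F,v\rangle|_2\le3\sqrt{at}$, whence $e^{-c_0t/4}\|\lambda\|_2\le\|\lambda\|\le C\sqrt t\,\|\lambda\|_2$. In the new norm, \cref{Tsmall} therefore gives $s_t(w)\|T_w\|\le Cte^{-c_0t/4}$. The claim follows from \cref{Snorm} and \cref{lem:pseudo}.
\end{proof}

\section{The first derivative operator}\label{sec:first}
Let $\mQ=\md/\md\xi$ on $L^2([0,\ell])$ with the boundary condition $u(\ell)=0$. Its resolvent is entire:
\begin{align*}
(\mR(z)f)(\xi)=\int_\xi^\ell e^{z(\xi-\xi')}f(\xi')\,\md\xi'.
\end{align*}
Near the imaginary axis, where contours are drawn in practice, $\mR(z)$ is neither large nor close to rank one. We therefore need constructions beyond \cref{thm:upper}.

\subsection{Singular values}\label{sec:sv}
We recall a classical calculation; compare \cite[\S 5]{tre}. Write $z=x+iy$ and $\kappa^2=x^2-s^2$. After a factor $e^{iy\xi}$ is removed, the equation $(z-\mQ)^*(z-\mQ)g=s^2g$ reads $g''=\kappa^2g$, $g(\ell)=0$, $g'(0)=xg(0)$. So the singular values of $z-\mQ$ are the positive roots $s$ of
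\begin{align}
\cosh\ell\kappa+x\,\frac{\sinh\ell\kappa}{\kappa}=0. \label{secular}
\end{align}
Formulas at $\kappa=0$ are understood as limits. The smallest root comes from the unique $\kappa^2>-\pi^2/\ell^2$ with $\kappa\coth\ell\kappa=-x$; we take $\Re\kappa\ge0$. It is
\begin{align}
s_{\mQ}(z)=\frac{\kappa}{\sinh\ell\kappa}\asymp(1+|x|)\,e^{-\ell\max(-x,0)}. \label{sQ}
\end{align}
The corresponding singular functions, for which $\mR(z)f=\|\mR(z)\|g$, are
\begin{align}
f(\xi)=e^{iy\xi}\frac{\sinh\kappa\xi}{\kappa},\qquad g(\xi)=e^{iy\xi}\frac{\sinh\kappa(\ell-\xi)}{\kappa}. \label{fg}
\end{align}
By \cref{sQ}, the family $\mL_t=\mQ/t$ satisfies (H) in every Jordan domain, with $m=0$ and $\phi=\ell\max(-x,0)$.

\subsection{A rational approximation to the exponential}\label{sec:rat}
Let $\Omega$ be a Jordan domain and $\gamma=\capa(\overline\Omega)$. Let $\Phi(w)=\gamma w+O(1)$ map $|w|>1$ conformally onto the exterior of $\overline\Omega$. It extends to a homeomorphism of the boundaries. For $\rho\ge1$, denote by $\Omega_\rho$ the interior of the curve $\Phi(|w|=\rho)$. If $z\in\Omega_\rho$, then $1/(z-\Phi(\rho w))$ is holomorphic in $|w|>1$ and equals $-1/(\gamma\rho w)+O(w^{-2})$. Hence
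\begin{align}
\int_0^{2\pi}\frac{\cos\theta\,\md\theta}{z-\Phi(\rho e^{i\theta})}=-\frac{\pi}{\gamma\rho}. \label{cos}
\end{align}
Let $\mu$ be the image of $(\ell\gamma/\pi)\cos\theta\,\md\theta$ under $\theta\mapsto\Phi(e^{i\theta})$. It has total mass zero, and \cref{cos} with $\rho=1$ shows that
\begin{align}
p_\mu=-\ell\,\Re z+\mathrm{const}\quad\text{in }\Omega,\qquad\mu_+(\partial\Omega)=2\ell\gamma/\pi. \label{mucap}
\end{align}
We now discretize this measure on a slightly larger curve. Put $\rho=\pi n/(2\ell\gamma t)$, $\tau_j=(2j-1-n)/n$, and
\begin{align}
\lambda_j^\pm=t\,\Phi\Big(\rho\big(i\tau_j\pm\sqrt{1-\tau_j^2}\,\big)\Big),\qquad r_0(z)=\prod_{j=1}^n\frac{z-\lambda_j^+}{z-\lambda_j^-}. \label{r0}
\end{align}

\begin{lemma}\label{lem:r0}
Let $n=\lfloor at\rfloor$ and $1<\rho_1<\pi a/(2\ell\gamma)$. Then $r_0'/r_0=-\ell+O(t^{-3/2})$ uniformly in $t\Omega_{\rho_1}$.
\end{lemma}
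\begin{proof}
For $z\in\Omega_{\rho_1}$ we have $t(r_0'/r_0)(tz)=\sum_jF(\tau_j)$, where
\begin{align*}
F(\tau)=\sum_\pm\frac{\pm1}{z-\Phi\big(\rho(i\tau\pm\sqrt{1-\tau^2})\big)}.
\end{align*}
By \cref{cos}, $\frac n2\int_{-1}^1F=-\ell t$. The $\tau_j$ are the nodes of the midpoint rule. The function $F$ is uniformly H\"older continuous of exponent $1/2$, and $|F''|\le C(1-\tau^2)^{-3/2}$. Using the first bound in the two end cells and the second elsewhere, we find that the sum differs from $-\ell t$ by $O(n^{-1/2}+\sum_jn^{-2}(j/n)^{-3/2})=O(n^{-1/2})$.
\end{proof}

\subsection{The capacity law}
To turn $r_0$ into a matrix we use two devices of linear systems theory, cascade connection and Kalman's reduction to a minimal realization \cite{kal}. We couple $\mQ$ very weakly to a normal operator so that the transfer function becomes rational, and then discard what is unreachable or unobservable.

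\begin{theorem}\label{thm:cap}
Let $\Omega\subset\{\Re z<0\}$ be a Jordan domain, whose boundary may meet the imaginary axis, and let $N=(2\ell/\pi)\capa(\overline\Omega)$. The following hold for large $t$.

\textup{(1)} If $a<N$, every discretization $D$ of order at most $at$ has $\err(D,\mQ;t\Omega)\ge ct$.

\textup{(2)} If $a>N$, some square matrix $A$ of order at most $at$ has $\err(A,\mQ;t\overline\Omega)\le e^{-ct}$.
\end{theorem}
\begin{proof}
Statement (1) follows from \cref{thm:lower}, \cref{lem:mu}, and \cref{mucap}. We prove (2) in four steps.

\emph{Step 1: the rational function.} Let $\Theta(z)=e^{-\ell z}$ and choose $\eta>0$ with $a-3\eta>N$. Apply \cref{lem:r0} with $a-3\eta$ in place of $a$. A constant multiple of $\Theta/r_0$ is then $1+O(t^{-1/2})$ in $t\Omega_{\rho_1}$. Fix $1<\rho_2<\rho_1$, and put $G=t\Omega_{\rho_2}$ and $\Gamma=\partial G$. Truncating the Faber series of this bounded function at degree $\lfloor\eta t\rfloor$ gives an exponentially small error on $\overline G$. So there is a rational function $r$ of degree at most $(a-2\eta)t$ such that $h=r/\Theta-1$ satisfies $|h|\le\epsilon^2$ on $\overline G$, where $\epsilon=e^{-c_1t}$ and $c_1>0$.

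\emph{Step 2: the cascade.} Define vectors $\bb_z(\xi)=e^{z(\xi-\ell)}$ and functionals $\bc_z(f)=\int_0^\ell e^{-z\xi}f(\xi)\,\md\xi$. Integration gives
\begin{align}
\mR(w)\bb_z=\frac{\bb_z-\bb_w}{w-z},\quad\bc_z\mR(w)=\frac{\bc_z-\bc_w}{w-z},\quad\bc_w(\bb_z)=\frac{\Theta(z)-\Theta(w)}{w-z}. \label{system}
\end{align}
For $z\notin\Gamma$, let $\mR^0(z)$ be multiplication by $(z-\zeta)^{-1}$ in $L^2(\Gamma)$, and set
\begin{align*}
\bb_z^0=\frac{\epsilon}{z-\zeta},\quad\bc_z^0(f)=\frac1{2\pi i\epsilon}\oint_\Gamma\frac{hf\,\md\zeta}{\zeta-z},\quad\Theta^0(z)=1+\frac1{2\pi i}\oint_\Gamma\frac{h\,\md\zeta}{\zeta-z}.
\end{align*}
By partial fractions these objects also satisfy \cref{system}. Note that $\Theta^0=r/\Theta$ inside $\Gamma$ and $\Theta^0=1$ outside. At distance at least $ct$ from $\Gamma$ we have $\|\mR^0(z)\|=O(1/t)$ and $\|\bb_z^0\|+\|\bc_z^0\|=O(\epsilon)$. On $L^2([0,\ell])\oplus L^2(\Gamma)$ put
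\begin{align*}
\tilde\mR(z)=\begin{pmatrix}\mR(z)&\bb_z\bc_z^0\\0&\mR^0(z)\end{pmatrix},\quad\tilde\bb_z=\begin{pmatrix}\Theta^0(z)\bb_z\\\bb_z^0\end{pmatrix},\quad\tilde\bc_z=\begin{pmatrix}\bc_z&\Theta(z)\bc_z^0\end{pmatrix}.
\end{align*}
Multiplying out shows that $\tilde\mR$ satisfies the resolvent identity, and that \cref{system} holds again with $\tilde\Theta=\Theta\Theta^0$. For $w\in t\overline\Omega$, \cref{sQ} gives $\|\mR(w)\|\ge c$ and $\|\bb_w\|\le Ct\|\mR(w)\|$. Hence
\begin{align}
\|\mR^0(w)\|\le\|\mR(w)\|,\qquad\|\tilde\mR(w)-\mR(w)\oplus\mR^0(w)\|\le Ct\epsilon\|\mR(w)\|. \label{weak}
\end{align}

\emph{Step 3: the reduction.} Let $z_1>0$ be a fixed multiple of $t$ with $\Gamma\subset\{|z|<z_1/4\}$, and let $k=\lfloor\min(\eta,c_1/2)\,t\rfloor$. Let $\mX$ be the closed span of the $\tilde\bb_z$, $z\in G$, and of the derivatives of $\tilde\bb_z$ at $z_1$ of orders $0,\dots,k-1$. Define $\mY$ likewise from the vectors that represent the functionals $\tilde\bc_z$ and their derivatives. Let $\Pi$ project orthogonally onto $\mY$.

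By \cref{system}, $\tilde\mR(w)\mX\subset\mX$ and $\tilde\mR(w)^*\mY\subset\mY$ for $w\in G$. Thus $\Pi\tilde\mR(w)=\Pi\tilde\mR(w)\Pi$, and the restrictions $S(w)$ of $\Pi\tilde\mR(w)$ to $\Pi\mX$ map that space to itself and satisfy the resolvent identity. The dimension of $\Pi\mX$ is the rank of the inner product on $\mX\times\mY$. On $G\times G$ the kernel $\tilde\bc_w(\tilde\bb_z)=(r(z)-r(w))/(w-z)$ has rank at most $\deg r$. So $\dim\Pi\mX\le\deg r+2k\le at$. Moreover,
\begin{align}
\frac{|\langle\tilde\mR(w)u,v\rangle|}{\|u\|\|v\|}\le\|S(w)\|\le\|\tilde\mR(w)\|\qquad(0\ne u\in\mX,\ 0\ne v\in\mY). \label{sandwich}
\end{align}

\emph{Step 4: the singular functions survive.} Let $w=x+iy\in t\overline\Omega$, and take $\kappa,f,g$ from \cref{fg}. We claim that $(f,0)$ and $(g,0)$ can be approximated from $\mX$ and $\mY$, respectively, with relative error $O(e^{-ct})$. Then \cref{weak,sandwich} give $\|S(w)\|=(1+O(e^{-ct}))\|\mR(w)\|$, and \cref{lem:pseudo} finishes the proof.

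Put $z_\pm=iy\pm\kappa$. Then $f$ is the divided difference of $\bb_z/\Theta(z)$ at $z_\pm$, and $e^{i\ell y}\langle\cdot,g\rangle$ is that of $\bc_z/\Theta(z)$. Since $x\le0$, the equation for $\kappa$ gives $z_-=w+O(1)$. Also $\|f\|=\|g\|\ge ct^{-3/2}e^{\ell\Re\kappa}$. Let $4\delta t$ be the distance from $t\overline\Omega$ to $\Gamma$.

If $|\kappa|\le\delta t$, the segment $[z_-,z_+]$ lies in $G$ at distance at least $\delta t$ from $\Gamma$. Take the divided differences of
\begin{align*}
\tilde\bb_z/r(z)=(\bb_z/\Theta(z),\ \bb_z^0/r(z)),\qquad\tilde\bc_z/\Theta(z)=(\bc_z/\Theta(z),\ \bc_z^0).
\end{align*}
By Cauchy's estimate on unit disks, their second components are $O(\epsilon e^{\ell\Re\kappa})$. The relative errors are thus $O(\epsilon t^{3/2})$.

Otherwise $\kappa>\delta t$. Up to relative errors $O(e^{-\ell\delta t})$, $f$ and $\langle\cdot,g\rangle$ are then multiples of $\bb_{z_+}$ and $\bc_{z_+}$, whose norms are at least $ct^{-1/2}$. Parametrize the right half-plane by $z=z_1(1+\omega)/(1-\omega)$, $|\omega|<1$. The point $z_+$ has $|\omega|\le\varrho$, with $\varrho<1$ independent of $t$ and $w$. For $|\omega|<1$ we have $\|\bb_z\|,\|\bc_z\|\le\sqrt\ell$ and $|\Theta|\le1$. For $|\omega|\le1/2$ we have $\Theta^0=1$ and $\bb_z^0,\bc_z^0=O(\epsilon)$. The Taylor polynomial of $\tilde\bb_z$ in $\omega$ of degree $k-1$ takes values in $\mX$. At $z_+$ it differs from $(\bb_{z_+},0)$ by $O(\varrho^k+2^k\epsilon)=O(e^{-ct})$. The same argument applies to $\tilde\bc_z$, and the claim is proved.
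\end{proof}

\subsection{Stable discretizations}\label{sec:stable}
The matrices just constructed are not required to behave well outside the window. Call $D$ \emph{$M$-stable} if it satisfies the Kreiss condition $s_D(z)\ge\Re z/M$ for $\Re z>0$. Since $\Re\langle\mQ u,u\rangle\le0$, all Galerkin compressions of $\mQ$ and all restrictions of $z-\mQ$ to trial spaces are $1$-stable.

Let $\Omega$ now be bounded, convex, and symmetric about the imaginary axis. Then $\Phi$ commutes with the reflection $z\mapsto-\bar z$ and preserves the left half-plane. In \cref{r0}, the points $\lambda_j=\lambda_j^-$ thus have negative real parts, and $\lambda_j^+=-\bar\lambda_j$. We use the triangular model of Liv\v{s}ic \cite{liv} with these eigenvalues:
\begin{align}
A_{jj}=\lambda_j,\qquad A_{jk}=-2\sqrt{\Re\lambda_j\,\Re\lambda_k}\ \ (j>k),\qquad A_{jk}=0\ \ (j<k). \label{explicit}
\end{align}
It satisfies $A+A^*=-\beta\beta^*$ with $\beta_j=\sqrt{-2\Re\lambda_j}$, so it is $1$-stable.

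\begin{theorem}\label{thm:stable}
Let $\Omega$ be a bounded convex domain symmetric about the imaginary axis, and let $N_s=(2\ell/\pi)\capa(\overline\Omega)$. The following hold for large $t$.

\textup{(1)} If $a<N_s$ and $M$ is fixed, every $M$-stable discretization $D$ of order $n\le at$ has $\err(D,\mQ;t\Omega\cap\{\Re z<0\})\ge ct$.

\textup{(2)} If $a>N_s$, the matrix \cref{explicit} of order $\lfloor at\rfloor$ has $\err(A,\mQ;t\overline\Omega)=O(t^{-1/2})$.
\end{theorem}
\begin{proof}
(1) The idea is that stability enlarges the window to $G=\Omega\cup\{\Re z>0\}$. Take $\mu$ from \cref{mucap}. Here $\mu_-$ is carried by the open left half-plane and $\mu_+$ is its mirror image. So $p_\mu$ has the sign of $-x$, where $x=\Re z$, and it equals $-\ell x$ in $\Omega$. Consequently
\begin{align*}
\phi(z)=\ell\max(-x,0)=\max(p_{\mu_+},p_{\mu_-})-p_{\mu_-}\quad\text{in }G.
\end{align*}
The maximum on the right is subharmonic, harmonic off the imaginary axis, and equal to $N_s\log|z|+O(1)$ at infinity. Its Riesz measure $\nu$ therefore has mass $N_s$ and is singular with respect to $\mu_-$. By \cref{riesz} and \cref{lem:dense}, some test function for $G$ with $0\le\psi\le1$ has $[\phi,\psi]=\int\psi\,\md(\nu-\mu_-)>a$.

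Let $\tau$ be the error in question. On the support of $\Delta\psi$,
\begin{align*}
|\log s_D(tz)+t\phi(z)|\le\tau+C\log t+|\log|x||.
\end{align*}
For $x<0$ this follows from \cref{sQ}. For $x>0$ it follows from $tx/M\le s_D(tz)\le C(e^\tau+t)$, where the upper bound uses the Lipschitz property. As $\log|x|$ is locally integrable, \cref{count} gives $n\ge t[\phi,\psi]-C(\tau+\log t)$. Hence $\tau\ge ct$.

(2) Since $A+\beta\beta^*=-A^*$,
\begin{align*}
1-\beta^*(z-A)^{-1}\beta=\det(z+A^*)/\det(z-A)=r_0(z).
\end{align*}
Let $z=x+iy\in t\overline\Omega$, $A_y=A-iy$, $\kappa^2=x^2-s^2$, and $z_\pm=iy\pm\kappa$. We consider those $s\ge0$ for which $\kappa^2\ge-4\pi^2/\ell^2$. By convexity and symmetry, the segment $[z_-,z_+]$ then lies within $O(1)$ of $t\overline\Omega$, where \cref{lem:r0} applies and $A$ has no eigenvalues. We have
\begin{align*}
(z-A)(z-A)^*-s^2=\kappa^2-A_y^2+(x-A_y)\beta\beta^*.
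\end{align*}
Its determinant, divided by $\det(\kappa^2-A_y^2)\ne0$, is by partial fractions
\begin{align*}
1+\beta^*(\kappa^2-A_y^2)^{-1}(x-A_y)\beta=\frac{(x+\kappa)r_0(z_-)-(x-\kappa)r_0(z_+)}{2\kappa}.
\end{align*}
Let $l(s)$ be the mean of $-r_0'/r_0$ over $[z_-,z_+]$, so that $r_0(z_-)=e^{2\kappa l(s)}r_0(z_+)$. It is real, because reflecting the argument in the imaginary axis conjugates $r_0'/r_0$. By \cref{lem:r0} it lies between $l_\pm=\ell\pm Ct^{-3/2}$. We conclude that $s$ is a singular value of $z-A$ exactly when \cref{secular} holds with $l(s)$ in place of $\ell$.

Let $s^{(l)}(x)$ be the value of \cref{sQ} for an interval of length $l$. It is continuous and decreasing in $l$, and all $s\in[0,s^{(l_-)}(x)]$ are in the range considered. The function $s-s^{(l(s))}(x)$ is negative at the left end of this interval and nonnegative at the right end. So it has a zero, and $s_A(z)\le s^{(l_-)}(x)$. In turn, $s_A(z)$ solves \cref{secular} for some length in $[l_-,l_+]$, so $s_A(z)\ge s^{(l_+)}(x)$. Finally, $s^{(l)}(x)=s^{(1)}(lx)/l$. The function $\log s^{(1)}$ is $1$-Lipschitz, as one sees by comparing the positive kernels $e^{x(\xi-\xi')}$. The error is therefore at most $C(1+|x|)t^{-3/2}=O(t^{-1/2})$.
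\end{proof}

\section{Examples}\label{sec:examples}
We evaluate \cref{lem:mu} in disks for two operators studied in \cite{dlx}. Put
\begin{align*}
h_k(\theta)=k\cos\theta+\frac2\pi(1-\sin\theta\,\artanh\sin\theta),\qquad\alpha_k=\max_{y\ge0}\frac{k\sinh y+2y/\pi}{\cosh y}.
\end{align*}
The harmonic extension of $|\cos\theta|$ to the unit disk is $\frac2\pi\Re((w+w^{-1})\arctan w)$, with radial derivative $h_0$ on the circle. The bounded extension to the exterior has radial derivative $-h_0$. For $k\ge0$, the function $h_k$ is even and decreasing on $(0,\pi/2)$, with primitive $k\sin\theta+\frac2\pi\cos\theta\,\artanh\sin\theta$. Setting $\sin\theta=\tanh y$ gives $\int_{-\pi/2}^{\pi/2}\max(h_k,0)=2\alpha_k$. Numerically, $\alpha_1\approx1.318$ and $\alpha_3\approx3.234$.

\subsection{Points per wavelength}
Consider $\mQ$ in the disk $|z|<t$. The mode $e^{it\xi}$ completes $\ell t/2\pi$ wavelengths, so order $n$ amounts to $2\pi n/(\ell t)$ points per wavelength. By \cref{thm:stable}, the threshold for stable discretizations is exactly $4$. The eigenvalues of \cref{explicit} lie on a semicircle of radius $\pi n/(2\ell)$, and their imaginary parts have the uniform spacing $\pi/\ell$.

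Without stability we use \cref{thm:lower} and \cref{thm:upper}(1). At $z=-e^{i\theta}$, both $\phi$ and its interior radial derivative equal $\frac\ell2(\cos\theta+|\cos\theta|)$. The jump of the radial derivative gives $\md\mu=-\frac{\ell}{4\pi}h_3\,\md\theta$ on the left semicircle. On the right semicircle $\mu\ge0$, since the extension of $\phi$ is nonnegative and vanishes there. So $N=\ell\alpha_3/2\pi$, and the threshold for subexponential accuracy is $\alpha_3\approx3.234$ points per wavelength.

For comparison, let $J$ be the compression of $\mR(0)$ to the polynomials of degree less than $n$. The eigenvalues of the Legendre discretization $-J^{-1}$ are known to be the poles of the $(n,n)$ Pad\'e approximant to $e^{-\ell z}$. One of these is asymptotic to $-(1.3254\ldots)\,n/\ell$ \cite{saf}. This method therefore needs at least $4.74$ points per wavelength.

\subsection{Advection-diffusion operator}
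Let $\mL_t=t^{-2}\md^2/\md\xi^2+t^{-1}\md/\md\xi$ on $L^2([0,1])$ with Dirichlet conditions. This is a multiple of the operator in \cite[\S 5.3]{dlx} with diffusivity $1/t$. Let $\Omega=\{|z+\frac14|<R^2\}$ with $0<R<\frac12$. Write $z+\frac14=\omega^2$ and $u(\xi)=e^{-t\xi/2}\sinh(t\omega\xi)/\omega$. With $*$ denoting Volterra convolution,
\begin{align*}
\mR_t(z)f=-t\,u*f+\frac{t\,(u*f)(1)}{u(1)}\,u.
\end{align*}
Uniformly in $\Omega$ we have $t\|u\|_{L^1}\le C$, $t\|u\|_{L^2}^2\asymp1$, and $|u(1)|\le te^{-(1/2-R)t}$. Thus $s_t\asymp|u(1)|$, and the additional hypotheses of \cref{thm:upper}(2) hold.

The poles are simple and lie at $\omega=i\pi j/t$, $j\ge1$, so $m=R/\pi$. Let $\nu$ be the weak limit of their counting measures divided by $t$. The harmonic functions $t^{-1}\log|q_t/u(1)|$ converge in $L^1_{\mathrm{loc}}(\Omega)$, hence locally uniformly, to $\phi=\frac12-|\Re\omega|+p_\nu$. This verifies (H). Extend $\frac12-|\Re\omega|$ to a bounded harmonic function outside $\overline\Omega$ and add $p_\nu$. The resulting measure $\mu$ lives on the circle $\omega=Re^{i\theta}$, $|\theta|\le\pi/2$, where $\md\mu=\frac{R}{2\pi}h_1\,\md\theta$. Hence
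\begin{align*}
N=\alpha_1m\approx1.318\,m.
\end{align*}
As the diffusivity tends to zero, a matrix needs about $32\%$ more eigenvalues than the operator has in the disk. Any fixed proportion beyond the threshold gives exponential accuracy on compact subsets.

\section{Conclusion}\label{sec:closing}
Under (H), the order at which a matrix can begin to reproduce pseudospectra in a window is set by the number of poles and the growth rate of the resolvent. For the first derivative in the left half-plane it is a multiple of the capacity of the window. The limited region of validity seen in \cite{dlx} is thus shared by all discretizations, although its shape can be chosen freely within a capacity budget.

These results concern a single discretization that must serve the whole window at all levels $\varepsilon$, including exponentially small ones. They do not restrict methods that adapt to $z$. Apart from \cref{explicit}, our matrices establish what is possible and are not proposed as algorithms. We have not determined what happens when $n=Nt+o(t)$.

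\end{document}
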